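\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Minimax optimal segmentation of drift and covariance under an invariance principle alone}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a multivariate regime-switching process on $[0,T]$ can be segmented if each regime is only known to stay within distance $r$ of a Wiener process with drift. A switch that changes the drift by $d$ and the covariance matrix by $\eps$ in norm has the effective size $\kappa=\max(\|d\|,\eps^2/r)$. Up to constants, it can be detected if and only if its distance $\Delta$ to the neighbouring switches satisfies $\kappa^2\Delta\gtrsim\log(T/\Delta)+\|d\|r$. The optimal uniform localisation error for $q$ switches is of order $(\log 2q+\|d\|r)/\kappa^2$. A multiscale moving sum (MOSUM) procedure attains both rates, and the matching lower bounds hold for every pair of non-degenerate regimes. This improves the theorems of Kirch and Klein, which need a change in the drift, a common bandwidth and $\Delta\gg r^2\log T$, and whose generic localisation error is $r^2/\|d\|^2$. We also find the price of adapting the localisation to an unknown $r$.
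\end{abstract}

\noindent\textbf{Keywords:} Data segmentation, invariance principle, minimax rates, moving sum statistics, multiscale change points, long-run covariance

\medskip\noindent\textbf{MSC2020 classification:} 62M99; 62C20, 62G20, 60F17

\section{Introduction}
Partial sums of a time series, counts of events and integrated diffusions behave very differently over short periods. Over long periods they all obey a strong invariance principle: after centring, they can be coupled with a Wiener process so that the two paths stay within a distance $r=o(\sqrt T)$ on $[0,T]$. A segmentation method that uses only this property applies to all of them at once. This paper determines what such a method can achieve.

Suppose that the $i$-th of $q$ change points moves the drift by $d_i$, moves the covariance matrix by $\eps_i$ in norm, and has distance $\Delta_i$ to its neighbours. Put $\kappa_i=\max(\|d_i\|,\eps_i^2/r)$. We show that
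\begin{equation}\label{rates}
\kappa_i^2\Delta_i\gtrsim \log\frac T{\Delta_i}+\|d_i\|r
\qquad\text{and}\qquad
|\hat c_i-c_i|\lesssim\frac{\log 2q+\|d_i\|r}{\kappa_i^2}
\end{equation}
are the minimax separation condition and the minimax uniform localisation rate. Thus the approximation error enters the drift problem linearly, and a covariance change of size $\eps$ is worth as much as a drift change of size $\eps^2/r$.

\subsection*{Connection to existing work}
The closest work is Kirch and Klein (2021), which extends the MOSUM procedure of Eichinger and Kirch (2018) to processes with an invariance principle. Their Theorems 4.1 and 4.2 give consistency and localisation rates for drift changes. They require one bandwidth $h$ with $r^2\log T\ll h\le\min_i\Delta_i/2$ and $h\min_i\|d_i\|^2\gg\log(T/h)$. The localisation rate comes from an additional H\'ajek--R\'enyi type assumption. Without it, their Remark 4.1(b) gives $r^2/\|d_i\|^2$. They obtain optimality for a bounded number of changes and for Wiener processes, and they leave the multiscale case open.

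For univariate mean changes, Cho and Kirch (2022) cover multiscale signals. Under an invariance principle their condition is $\|d_i\|^2\Delta_i\gg r^2+\log T$, and they point out the lack of lower bounds beyond independent sub-Gaussian noise. For such noise the optimal rates are due to Verzelen et al.\ (2023), who also allow undetectable changes to be present; see Jang and Walther (2024) for detection constants. Those rates are \eqref{rates} with $\kappa_i=\|d_i\|$ and without the term $\|d_i\|r$. K\"ohne and Mies (2025), Cai and Zhou (2026) and Luo et al.\ (2026) treat time series under explicit tail and dependence conditions, the last including changes in higher moments. Such additional structure can permit faster rates than \eqref{rates}, but an invariance principle does not provide it.

Change point inference based on invariance goes back to Horv\'ath and Steinebach (2000), who test for one change in the drift or the variance, and to K\"uhn (2001). We know of no earlier minimax theory for this model.

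Several of our tools are borrowed. Horv\'ath and Steinebach (2000) already assess the variance through increments over blocks. Cosines of increments are used for volatility by Todorov and Tauchen (2012). Giving priority to short significant intervals follows Messer et al.\ (2014), Baranowski et al.\ (2019) and Pilliat et al.\ (2023), and a local refinement follows detection as in Verzelen et al.\ (2023). The diffusion in our lower bound is the Brownian taboo process, with which Lifshits and Setterqvist (2015) pursue a Wiener path at minimal energy. Our adaptive estimator uses Lepski's method in the form of Goldenshluger and Nemirovski (1997).

\subsection*{Organization of the material}
Section~\ref{sec_model} contains the model and Section~\ref{sec_proc} the procedure. The upper bounds are stated in Section~\ref{sec_cons}. Section~\ref{sec_minimax} gives the lower bounds and treats an unknown approximation error. After a discussion in Section~\ref{sec_disc}, all proofs are given in Appendix~\ref{app}.

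\section{Multiple change point problem}\label{sec_model}
\subsection{Model}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $'$ for transposition. We observe a $p$-dimensional c\`adl\`ag process $\{Z_t:0\le t\le T\}$ with unknown change points $0=c_0<c_1<\dots<c_q<c_{q+1}=T$. The interval $[c_{i-1},c_i]$ is the $i$-th \emph{segment}.

\begin{Assumption}\label{ass}
Possibly after a change of probability space, there are a standard $p$-dimensional Wiener process $B$ and a process $E$ such that
\[
Z_t-Z_s=(t-s)\mu_i+\Sigma_i^{1/2}(B_t-B_s)+E_t-E_s,\qquad c_{i-1}\le s\le t\le c_i .
\]
The matrices $\Sigma_i$ are positive semi-definite with $\|\Sigma_i\|\le\sigma^2$ for some $0<\sigma\le1$, and $(\mu_i,\Sigma_i)\ne(\mu_{i+1},\Sigma_{i+1})$.
\end{Assumption}

This assumption is in force throughout. The process $E$ may depend on $B$ in any way. It enters the results only through the \emph{approximation error}
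\[
\rho=\max_{1\le i\le q+1}\ \sup_{s,t\in[c_{i-1},c_i]}\|E_t-E_s\|.
\]
An invariance principle supplies a number $r>0$ for which $P(\rho>r)$ is small. The condition $\sigma\le1$ means that the data have been divided by an upper bound for the noise level; $\sigma$ itself need not be known. All quantities except $p$ may depend on $T$. For $1\le i\le q$ let
\begin{gather*}
d_i=\mu_{i+1}-\mu_i,\qquad \eps_i=\|\Sigma_{i+1}-\Sigma_i\|,\qquad\Delta_i=\min(c_i-c_{i-1},c_{i+1}-c_i),\\
\kappa_i=\kappa_i(r)=\max\big(\|d_i\|,\eps_i^2/r\big).
\end{gather*}
As $\eps_i\le\sigma^2\le1$, we have
\begin{equation}\label{kr}
\kappa_ir\le\|d_i\|r+\sigma^2.
\end{equation}

\subsection{Examples}\label{sec_ex}
\subsubsection{Regime-switching processes}
Kirch and Klein (2021) take the increments of $Z$ from finitely many processes $R^{(j)}$, whose centred versions are within $O_P(T^{1/2}\nu_T)$ of a joint Wiener process. Concatenating the standardised Wiener increments of the active regimes gives $B$. Hence Assumption~\ref{ass} holds after scaling, with $\rho=O_P(T^{1/2}\nu_T)$.

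Conversely, suppose that $(\mu_i,\Sigma_i)$ takes finitely many values $(\mu^{(j)},\Sigma^{(j)})$ and that $\rho\le r$. Let $E^{(j)}_t=E_t-E_{c_{i-1}}$ on each segment $[c_{i-1},c_i]$ of regime $j$, interpolated linearly in between and extended constantly at the ends. Then $Z$ switches between the processes $R^{(j)}_t=t\mu^{(j)}+(\Sigma^{(j)})^{1/2}B_t+E^{(j)}_t$, and $\sup_t\|E^{(j)}_t\|\le r$. So our lower bounds, which use two regimes, also apply to their model.

\subsubsection{Partial sums and renewal processes}
For partial sums of i.i.d.\ real variables with $\nu>2$ moments one can take $r=T^{1/\nu}$. The same holds for many dependent sequences (Berkes et al., 2014) and for renewal processes whose waiting times have $\nu$ moments (Cs\"org\H o et al., 1987). For time series, $\Sigma_i$ is the long-run variance. For a renewal process, a change in the variability of the waiting times at constant intensity has $d_i=0$ and $\eps_i>0$.

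\section{Data segmentation procedure}\label{sec_proc}
The procedure has two inputs, the error bound $r>0$ and a level $0<\alpha\le1/8$. It uses all bandwidths in $\cH=\{2^{-j}T:j\ge3\}$. For $h\in\cH$ put
\[
x_h=\log\frac{T^2}{\alpha h^2},\quad a_h=\frac{\sqrt p+\sqrt{2x_h}}{\sqrt h}+\frac rh,\quad b_h=4\sqrt{ra_h},\quad n_h=\Big\lceil\frac{\sqrt{hx_h}}r\Big\rceil,\quad\ell_h=\frac h{n_h}.
\]

\subsection{Moving sum statistics}
The $k$-th \emph{cell} of bandwidth $h$ is $[(k-1)h,kh]$, $1\le k\le T/h$. On it we estimate the drift by
\[
\hat\mu_{h,k}=(Z_{kh}-Z_{(k-1)h})/h .
\]
For the covariance we cut each cell into $n_h$ \emph{blocks}. On the $j$-th block $[(j-1)\ell_h,j\ell_h]$ of $[0,T]$ we compute the MOSUM statistic
\[
M_{h,j}=\ell_h^{-1/2}\big(Z_{j\ell_h}-2Z_{(j-1/2)\ell_h}+Z_{(j-1)\ell_h}\big).
\]
Within a segment the drift cancels, and $M_{h,j}$ differs from an $N(0,\Sigma_i)$ vector by at most $2\rho/\sqrt{\ell_h}$. This motivates the definition of $\kappa_i$. A covariance change of size $\eps$ is visible only on blocks longer than about $r^2/\eps^2$. Each block then carries information of order $\eps^2$, which is $(\eps^2/r)^2$ per unit of time.

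Let $\mathcal V$ consist of the $m=p(p+1)/2$ unit vectors $e_k$ and $(e_k+e_l)/\sqrt2$, $k<l$, built from the standard basis. Define
\[
\phi(y)=m^{-1/2}\big(\cos(v'y)\big)_{v\in\mathcal V},\qquad g(\Sigma)=m^{-1/2}\big(e^{-v'\Sigma v/2}\big)_{v\in\mathcal V}.
\]
The map $\phi$ is $1$-Lipschitz, $\|\phi\|\le1$, and its mean under $N(0,\Sigma)$ is $g(\Sigma)$. We estimate $g_i=g(\Sigma_i)$ by
\[
\hat g_{h,k}=\frac1{n_h}\sum_{j=(k-1)n_h+1}^{kn_h}\phi(M_{h,j}).
\]

\subsection{Change point estimators}
For $3\le k\le T/h-2$, the \emph{window} $I_{h,k}=((k-2)h,(k+1)h)$ is the open interval spanned by the cells $k-1$, $k$ and $k+1$. We call it a \emph{drift window} if
\[
\min_{l=1,2}\|\hat\mu_{h,k+l}-\hat\mu_{h,k-l}\|>4a_h .
\]
We call it a \emph{covariance window} if it is not a drift window and
\[
\min_{l=1,2}\|\hat g_{h,k+l}-\hat g_{h,k-l}\|>4b_h .
\]
Both kinds are \emph{significant}. The comparison with $l=1$ certifies a change inside the window. The one with $l=2$ uses cells outside the window and provides the direction of the change.

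We go through the significant windows by increasing bandwidth, from left to right within a bandwidth, and \emph{accept} a window if it is disjoint from all those accepted before. The number of accepted windows is $\hat q$. If infinitely many windows are significant we accept none; this does not occur on the event $\cG$ below.

Each accepted window $I_{h,k}$ yields one estimator.
\begin{itemize}
\item For a drift window, let $u$ be the unit vector in the direction of $\hat\mu_{h,k+2}-\hat\mu_{h,k-2}$, and let $\bar\mu$ be the average of these two estimates. Put $S(t)=u'(Z_t-t\bar\mu)$. The estimator is the smallest minimiser of the lower semicontinuous function $\min\{S(t),S(t-)\}$ on the closure of the window.
\item For a covariance window, define $u$ and $\bar g$ in the same way from $\hat g_{h,k\pm2}$, and put $Y_j=u'(\phi(M_{h,j})-\bar g)$. The estimator is the smallest point $n\ell_h$, $n\in\mathbb N$, that minimises $\sum_{j\le n}Y_j$ on the closure of the window.
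\end{itemize}

\subsection{Threshold selection}\label{sec_thr}
The following theorem justifies the thresholds. Let $\cG$ be the event that $\rho\le r$ and that, for every $i$, every cell contained in the $i$-th segment satisfies
\begin{equation}\label{good}
\|\hat\mu_{h,k}-\mu_i\|\le a_h,\qquad\|\hat g_{h,k}-g_i\|\le b_h.
\end{equation}

\begin{Theorem}\label{thm_thr}\
\begin{enumerate}[(a)]
\item The covariance signal satisfies $\eps_i/(7p^2)\le\|g_{i+1}-g_i\|\le\eps_i/2$.
\item The noise satisfies $P(\{\rho\le r\}\setminus\cG)\le\alpha$.
\end{enumerate}
\end{Theorem}

\section{Consistency of the segmentation procedure}\label{sec_cons}
The constants $C,C_1,C_2,\dots$ depend only on $p$, and we have not optimised them. Let $K=(168p^2)^2$ and $C_1=p(33K)^2$. We call $c_i$ \emph{detectable} for $(r,\alpha)$ if
\begin{equation}\label{sep}
\kappa_i^2\Delta_i\ge C_1\Big(\log\frac T{\alpha\Delta_i}+\|d_i\|r\Big).
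\end{equation}
The condition concerns $c_i$ alone. The other change points need not satisfy it.

\begin{Theorem}\label{thm_cons}
On $\cG$ the following statements hold.
\begin{enumerate}[(a)]
\item Every accepted window contains a change point. In particular $\hat q\le q$.
\item Every detectable $c_i$ lies in an accepted window that contains no other change point. The bandwidth $h$ of this window satisfies $h\le\Delta_i/8$ and $\kappa_i/(2K)\le a_h\le\kappa_i/2$.
\end{enumerate}
Hence $P(\hat q=q)\ge1-\alpha-P(\rho>r)$ if all change points are detectable.
\end{Theorem}

Write $\hat c_i$ for the estimator from the accepted window containing $c_i$, and set $\hat c_i=T$ if there is none. If all change points are detectable, then on $\cG$ this is the $i$-th estimator from the left.

\begin{Theorem}\label{thm_loc}\
\begin{enumerate}[(a)]
\item For every detectable $c_i$ and every $x\ge1$,
\[
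P\Big(\cG\cap\Big\{|\hat c_i-c_i|>C_2\,\frac{\sigma^2x+\|d_i\|r}{\kappa_i^2}\Big\}\Big)\le e^{-x}.
\]
\item If all $q\ge1$ change points are detectable, then with probability at least $1-2\alpha-P(\rho>r)$,
\[
\hat q=q\qquad\text{and}\qquad|\hat c_i-c_i|\le C_2\,\frac{\log(q/\alpha)+\|d_i\|r}{\kappa_i^2}\quad\text{for all }i.
\]
\end{enumerate}
\end{Theorem}

If all changes are detectable, $\alpha\to0$ and $P(\rho>r)\to0$, then part (a) gives
\[
|\hat c_i-c_i|=O_P\Big(\frac{1+\|d_i\|r}{\kappa_i^2}\Big),\qquad
\max_{i\le q}\frac{\kappa_i^2|\hat c_i-c_i|}{\log2q+\|d_i\|r}=O_P(1).
\]

\begin{Remark}\
\begin{enumerate}[(a)]
\item Let $r=T^{1/\nu}$ and let the drift changes have fixed size. The spacing required by Kirch and Klein drops from $\Delta_i\gg T^{2/\nu}\log T$ to $\Delta_i\gtrsim T^{1/\nu}$, and their generic localisation error drops from $T^{2/\nu}$ to $T^{1/\nu}$.
\item If $\max_i\|d_i\|r=O(\log2q)$, the Gaussian rate $\log(2q)/\|d_i\|^2$ follows from the invariance principle alone, also for unbounded $q$.
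\item At the spacing $\Delta_i\gg r^2\log T$ assumed by Kirch and Klein, covariance changes of fixed size are found even if $d_i=0$. If $\|d_i\|\ll\eps_i^2/r$, the localisation is faster than the Gaussian rate in (b).
\end{enumerate}
\end{Remark}

The next result shows that the estimators also profit from the additional assumption of Kirch and Klein, and that no bound on the noise level is needed in their setting. For this result only, we allow $\sigma>1$. Let $\widetilde Z$ be $Z$ minus its integrated drift. The assumptions of their Theorem 4.2, with bandwidth $h_T$ and threshold $\beta_T$, imply
\begin{equation}\label{KK1}
\sigma=O(1),\quad\rho=o_P(\sqrt{h_T}),\quad2h_T\le\min_i\Delta_i,\quad\log\frac T{h_T}\ll\beta_T\ll h_T\min_i\|d_i\|^2 .
\end{equation}
They also imply, for every sequence $D_T\ge1$,
\begin{equation}\label{KK2}
H_i:=\sup_{D_T/\|d_i\|^2\le|t-c_i|\le h_T}\frac{\sqrt{D_T}\,\|\widetilde Z_t-\widetilde Z_{c_i}\|}{|t-c_i|\,\|d_i\|}=O_P(\omega_T),\qquad\max_iH_i=O_P(\tilde\omega_T).
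\end{equation}

\begin{Proposition}\label{prop_KK}
Assume \eqref{KK1} and \eqref{KK2}. Let $s_T=(\beta_T/\log(T/h_T))^{1/4}$, and let $0<r_T\le\sqrt{h_T}$ satisfy $P(\rho>r_T)\to0$. Apply the procedure to $Z/s_T$ with $r=r_T/s_T$ and $\alpha=\exp(-s_T^2)$. Then $P(\hat q=q)\to1$ and
\[
\|d_i\|^2|\hat c_i-c_i|=O_P(1+\omega_T^2),\qquad\max_i\|d_i\|^2|\hat c_i-c_i|=O_P(\log2q+\tilde\omega_T^2).
\]
\end{Proposition}

These are their rates whenever $\omega_T^2$ and $\tilde\omega_T^2$ are at least of the orders $1$ and $\log2q$ that they have for Wiener processes.

\section{Minimax optimality}\label{sec_minimax}
Fix any two distinct regimes $(\mu,\Sigma)$ and $(\tilde\mu,\tilde\Sigma)$ with $\|\Sigma\|,\|\tilde\Sigma\|\le1$, and suppose that the eigenvalues of $\Sigma$ are at least $\lambda>0$. Put
\[
d=\tilde\mu-\mu,\quad\eps=\|\tilde\Sigma-\Sigma\|,\quad\kappa=\kappa(r)=\max(\|d\|,\eps^2/r),\quad\Gamma=\frac{21p^2}{\lambda^3},\quad\gamma=\frac1{160\,\Gamma}.
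\]
Let $\mathcal P_r$ be the class of processes as in Assumption~\ref{ass} that alternate between these two regimes, satisfy $\rho\le r$ almost surely, and have increments that are stationary within segments and independent between segments. The estimators in the next theorem may use both regimes and $r$.

\begin{Theorem}\label{thm_low}
Let $T,r>0$ and $0<\alpha\le1/8$.
\begin{enumerate}[(a)]
\item Let $0<\Delta\le T/3$ satisfy
\[
\kappa^2\Delta\le\gamma\Big(\log\frac T{\alpha\Delta}+\|d\|r\Big).
\]
For every estimator $\hat q$ there is a process in $\mathcal P_r$, with $q\in\{0,2\}$ and no segment shorter than $\Delta$, such that $P(\hat q\ne q)\ge\alpha$.
\item Let $q\ge1$ and suppose that
\[
\delta:=\gamma\,\frac{\log(q/\alpha)+\|d\|r}{\kappa^2}\le\frac T{2(q+1)}.
\]
For all estimators $\hat c_1,\dots,\hat c_q$ there is a process in $\mathcal P_r$, with $q$ change points and no segment shorter than $T/(2q+2)$, such that $P(\max_i|\hat c_i-c_i|\ge\delta/2)\ge\alpha$.
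\end{enumerate}
\end{Theorem}

The restriction in (b) holds whenever $q$ equally spaced changes are detectable. So \eqref{sep} and Theorem~\ref{thm_loc}(b) are optimal in $T$, $\Delta$, $q$, $\alpha$, $d$, $\eps$ and $r$ simultaneously, up to factors depending only on $p$ and $\lambda$.

\begin{Remark}
Detection requires some upper bound on $\rho$. A Wiener process whose drift is shifted by $d$ during a period of length $r/\|d\|$ is also a process without change and with $\rho=r$. A procedure that avoids false alarms at error level $r$ must therefore miss this shift, even if the data contain no approximation error.
\end{Remark}

Localisation, in contrast, can adapt to the actual error. Let $\bar r$ be a possibly crude bound and let $r_j=2^{-j}\bar r$ for $0\le j<J$. Run the procedure with the inputs $(r_j,\alpha/J)$ for each $j$, and let $\hat q$ be the number of windows accepted in run $0$. If run $j$ also accepts $\hat q$ windows, let $a$ be the value of $a_h$ for its $i$-th window, and let $F_{i,j}$ be the closed interval around its $i$-th estimator with radius
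\[
C_2\big(a^{-2}\log(J\hat q/\alpha)+r_j/a\big).
\]
Otherwise let $F_{i,j}=\emptyset$. Define $\check c_i$ as the midpoint of the last non-empty set among $F_{i,0}\cap\dots\cap F_{i,j}$, $0\le j<J$.

\begin{Theorem}\label{thm_ad}\
\begin{enumerate}[(a)]
\item Let all $q\ge1$ change points be detectable for $(\bar r,\alpha/J)$. For each $j<J$, with probability at least $1-2\alpha-P(\rho>r_j)$,
\[
\hat q=q\qquad\text{and}\qquad|\check c_i-c_i|\le C_3\,\frac{\log(Jq/\alpha)+\|d_i\|r_j}{\kappa_i(r_j)^2}\quad\text{for all }i.
\]
\item The term $\log J$ cannot be avoided. Take two regimes as above with $d=0$, and put $\delta_j=\gamma\log(J)/\kappa(r_j)^2$. Let $J\ge J_0(p,\lambda,\eps)$ and $\delta_0\le T/4$. For every estimator $\hat c$ there are $j<J$ and a process with $\rho\le r_j$ and a single change $c_1\in[T/2,3T/4]$ between these regimes, such that $P(|\hat c-c_1|\ge\delta_j/2)\ge1/5$.
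\end{enumerate}
\end{Theorem}

A polynomial range of errors is covered by $J\asymp\log T$. Adaptation then adds $\log\log T$ to $\log q$, so it costs only a constant factor once $q$ exceeds a power of $\log T$.

\section{Discussion and Outlook}\label{sec_disc}
The results give the rates of the segmentation problem under an invariance principle, for multiscale changes in drift and covariance and any number of change points. They are worst-case rates over all processes with a given approximation error, and a method designed for one particular family can be faster. Our constants are large, so the thresholds would need calibration in practice; we have run no simulations. Sharp constants and the dependence on a growing dimension remain open.

\appendix
\section{Appendix: Proofs}\label{app}
We begin with some bounds that are used repeatedly. Since $x_h>4$ and $x_{h/2}=x_h+\log4\le2x_h$,
\begin{equation}\label{dyadic}
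\sqrt2\,a_h\le a_{h/2}\le2a_h .
\end{equation}
The quantity $r/\ell_h=rn_h/h$ lies between the maximum and the sum of $\sqrt{x_h/h}$ and $r/h$. Hence $r/\ell_h\le a_h\le(\sqrt p/2+\sqrt2+1)\,r/\ell_h$. Also $x_h/n_h\le r\sqrt{x_h/h}\le ra_h$. It follows that
\begin{equation}\label{blocks}
\frac{2r}{\sqrt{\ell_h}}\le\frac{b_h}2,\qquad2\sqrt{\frac{x_h}{n_h}}\le\frac{b_h}2,\qquad\ell_h\le\frac{3\sqrt p\,r}{a_h}.
\end{equation}

Let $W$ be a centred real Wiener process with variance parameter at most $\sigma^2$, or a random walk from $0$ whose independent steps $\zeta$ satisfy $\E e^{t\zeta}\le e^{t^2\sigma^2/2}$ for all $t$. For $\beta>0$ the process $\exp(2\beta(W_w-\beta w)/\sigma^2)$ is a non-negative supermartingale. Its maximal inequality gives
\begin{equation}\label{line}
P\Big(W_w>\beta w+\frac{\sigma^2y}{2\beta}\text{ for some }w\ge0\Big)\le e^{-y},\qquad y>0.
\end{equation}
The Gaussian concentration and bounded differences inequalities used below are in Boucheron et al.\ (2013, Theorems 5.5, 5.6 and 6.2).

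\subsection{Proofs of Section~\ref{sec_thr}}
\begin{proof}[Proof of Theorem~\ref{thm_thr}]
(a) Let $H=\Sigma_{i+1}-\Sigma_i$ and $\chi=\max_{v\in\mathcal V}|v'Hv|\le\eps_i$. Then $|H_{kk}|\le\chi$. For $v=(e_k+e_l)/\sqrt2$ we have $H_{kl}=v'Hv-(H_{kk}+H_{ll})/2$, so $|H_{kl}|\le2\chi$. Thus $\eps_i\le2p\chi$. On $[0,1]$ the derivative of $e^{-x/2}$ has modulus between $0.3$ and $0.5$. Therefore $0.3\chi/\sqrt m\le\|g_{i+1}-g_i\|\le\chi/2$, and the claim follows from $m\le p^2$.

(b) For a block contained in the $i$-th segment put
\[
\xi_{h,j}=\ell_h^{-1/2}\Sigma_i^{1/2}\big(B_{j\ell_h}-2B_{(j-1/2)\ell_h}+B_{(j-1)\ell_h}\big),\qquad\eta_{h,j}=\phi(\xi_{h,j})-g_i .
\]
For fixed $h$ the $\xi_{h,j}$ are independent and $N(0,\Sigma_i)$ distributed, so the $\eta_{h,j}$ are independent and centred. On $\{\rho\le r\}$, \eqref{blocks} gives
\begin{equation}\label{bias}
\|\phi(M_{h,j})-g_i-\eta_{h,j}\|\le\|M_{h,j}-\xi_{h,j}\|\le2r/\sqrt{\ell_h}\le b_h/2 .
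\end{equation}
Now fix a cell in the $i$-th segment. By Gaussian concentration, the increment of $B$ over it has norm at most $\sqrt h(\sqrt p+\sqrt{2x_h})$, except with probability $e^{-x_h}$. On $\{\rho\le r\}$ this gives the first bound in \eqref{good}.

The norm of the average of the $\eta_{h,j}$ over the cell has expectation at most $n_h^{-1/2}$, and changing one term changes it by at most $2/n_h$. By the bounded differences inequality, except with probability $e^{-x_h}$ it is at most
\[
(1+\sqrt{2x_h})/\sqrt{n_h}\le2\sqrt{x_h/n_h}\le b_h/2.
\]
With \eqref{bias} this gives the second bound. The exceptional probabilities sum to at most $2\sum_{h\in\cH}(T/h)e^{-x_h}=2\alpha\sum_{j\ge3}2^{-j}\le\alpha$.
\end{proof}

\subsection{Proofs of Section~\ref{sec_cons}}
\begin{proof}[Proof of Theorem~\ref{thm_cons}]
We work on $\cG$. If $I_{h,k}$ contains no change point, the cells $k\pm1$ lie in one segment. By \eqref{good} their estimates differ by at most $2a_h$ and $2b_h$, so the window is not significant. This proves (a).

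Next let $I_{h,k}$ be significant and contain $c_i$, with $4h\le\Delta_i$. Then the cells $k-2$ and $k+2$ lie in the segments $i$ and $i+1$. For a drift window, \eqref{good} gives $\|d_i\|>2a_h$. For a covariance window it gives $\eps_i/2\ge\|g_{i+1}-g_i\|>2b_h$, that is,
\begin{equation}\label{covwin}
\eps_i^2>256\,ra_h .
\end{equation}
In both cases $a_h<\kappa_i/2$. Since $a_h\to\infty$ as $h\to0$, only finitely many windows are significant.

Now let $c_i$ be detectable and put $L=\log(T/(\alpha\Delta_i))\ge\log16$. Choose $h\in\cH$ with $\Delta_i/16<h\le\Delta_i/8$, so that $x_h\le4L$. By \eqref{sep} and \eqref{kr} we have $L/\Delta_i\le\kappa_i^2/C_1$ and $r/\Delta_i\le\kappa_i/C_1$. Hence
\[
a_h\le16\sqrt{pL/\Delta_i}+16r/\Delta_i\le32\sqrt{p/C_1}\,\kappa_i<\kappa_i/K .
\]
Let $h_i^*$ be the smallest $h\in\cH$ with $a_h<\kappa_i/K$. Then $h_i^*\le\Delta_i/8$, and \eqref{dyadic} gives $a_h\ge\kappa_i/(2K)$ for all $h\le h_i^*$ in $\cH$.

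Take $h=h_i^*$ and a cell $k$ containing $c_i$. The cells $k-2,k-1$ lie in segment $i$, and the cells $k+1,k+2$ lie in segment $i+1$. If $\kappa_i=\|d_i\|$, then $\|d_i\|>6a_h$. Otherwise $\eps_i>\sqrt{Kra_h}=42p^2b_h$, and Theorem~\ref{thm_thr}(a) gives $\|g_{i+1}-g_i\|>6b_h$. By \eqref{good}, the window $I_{h,k}$ is significant in either case.

It therefore meets an accepted window of bandwidth at most $h_i^*$, possibly itself. That window lies within distance $5h_i^*<\Delta_i$ of $c_i$, so it contains no other change point. By (a) it contains $c_i$. The bounds on its bandwidth have been shown above.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_loc}]
Part (b) follows from Theorem~\ref{thm_cons}, part (a) with $x=\log(q/\alpha)$, and a union bound. For (a) let $y\ge1$ and $a=\kappa_i/(2K)$. We work on $\cG$ and denote the accepted window containing $c_i$ by $I_{h,k}$.

\emph{Drift windows.} By \eqref{good},
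\[
u'(\mu_{i+1}-\bar\mu)=\tfrac12\|\hat\mu_{h,k+2}-\hat\mu_{h,k-2}\|+u'(\mu_{i+1}-\hat\mu_{h,k+2})\ge a_h\ge a,
\]
and likewise $u'(\mu_i-\bar\mu)\le-a$. Hence
\begin{equation}\label{V}
S(t)-S(c_i)\ge a|t-c_i|-\|\widetilde Z_t-\widetilde Z_{c_i}\|,\qquad c_{i-1}\le t\le c_{i+1}.
\end{equation}
Apply \eqref{line} with $\beta=a/(2\sqrt p)$ to each coordinate of the Wiener part of $\widetilde Z_t-\widetilde Z_{c_i}$, with both signs and on both sides of $c_i$. Outside an event of probability $4pe^{-y}$,
\[
\|\widetilde Z_t-\widetilde Z_{c_i}\|\le a|t-c_i|/2+p\sigma^2y/a+r
\]
for all these $t$. The resulting lower bound for $S(t)-S(c_i)$ is continuous in $t$, so it also holds for left limits. As $\min\{S(\hat c_i),S(\hat c_i-)\}\le S(c_i)$, we obtain with \eqref{kr}
\begin{equation}\label{loc1}
|\hat c_i-c_i|\le\frac{2p\sigma^2y}{a^2}+\frac{2r}a\le C\,\frac{\sigma^2y+\|d_i\|r}{\kappa_i^2}.
\end{equation}

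\emph{Covariance windows.} As before, $u'(g_{i+1}-\bar g)\ge b_h$ and $u'(g_i-\bar g)\le-b_h$. Let $j_0=\lceil c_i/\ell_h\rceil$. By \eqref{bias}, the blocks in the window satisfy
\[
Y_j\ge b_h/2+u'\eta_{h,j}\quad(j>j_0),\qquad Y_j\le-b_h/2+u'\eta_{h,j}\quad(j<j_0).
\]
For some integer $w\ge0$, either $\hat c_i=(j_0+w)\ell_h$ or $\hat c_i=(j_0-1-w)\ell_h$. In the first case, comparison with the candidate $j_0\ell_h$ gives $\sum_{j=j_0+1}^{j_0+w}Y_j\le0$. In the second, comparison with $(j_0-1)\ell_h$ gives $\sum_{j=j_0-w}^{j_0-1}Y_j\ge0$. In both cases, summing over the same $w$ blocks,
\begin{equation}\label{w}
\Big\|\sum_j\eta_{h,j}\Big\|\ge wb_h/2,\qquad|\hat c_i-c_i|\le(w+1)\ell_h .
\end{equation}

The random bandwidth belongs to the deterministic set $\{h\in\cH:a\le a_h\le Ka\}$, which by \eqref{dyadic} has at most $N_0=1+2\log_2K$ elements. Fix one of them. Each coordinate of $\sqrt m\,\eta_{h,j}$ is a centred $\sigma$-Lipschitz function of a standard normal variable. By Gaussian concentration it satisfies the moment condition for \eqref{line}, which we apply with $\beta=b_h/4$. Take a union over bandwidths, coordinates, signs and sides. Outside an event of probability $4mN_0e^{-y}$, every sum as in \eqref{w} has norm at most $wb_h/4+2\sigma^2y/b_h$. Then $w\le8\sigma^2y/b_h^2=\sigma^2y/(2ra_h)$. By \eqref{covwin} we have $ra_h\le\sigma^2$, so \eqref{blocks} yields
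\begin{equation}\label{loc2}
|\hat c_i-c_i|\le3\sqrt p\,\frac{ra_h+\sigma^2y/2}{a_h^2}\le C\,\frac{\sigma^2y}{\kappa_i^2}.
\end{equation}
Taking $y=x+\log(4p+4mN_0)\le Cx$ in \eqref{loc1} and \eqref{loc2} proves (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_KK}]
Since $s_T\to\infty$, the process $Z/s_T$ satisfies Assumption~\ref{ass} for large $T$, with noise level $\sigma/s_T$ and effective sizes $\kappa_i\ge\|d_i\|/s_T$. By \eqref{KK1}, uniformly in $i$,
\[
s_T^2\big(\log(T/h_T)+s_T^2\big)+\|d_i\|r_T\le O(\beta_T)+\|d_i\|\sqrt{h_T}=o(\|d_i\|^2h_T).
\]
So all changes are eventually detectable, and $P(\cG)\to1$. For $h\in\cH\cap(h_T/8,h_T/4]$ we have $s_Ta_h=O(\sqrt{\beta_T/h_T})=o(\min_i\|d_i\|)$. Hence $h_i^*\le h_T/4$, and on $\cG$ every accepted window lies within $3h_T/4$ of its change point.

For covariance windows, \eqref{loc2} gives $\|d_i\|^2|\hat c_i-c_i|\le C\sigma^2y$ outside an event of probability $Ce^{-y}$. This is $O_P(1)$ for one $i$ and $O_P(\log2q)$ uniformly.

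For drift windows take any $K_T\to\infty$ and $D_T=K_T(1+\tilde\omega_T^2)$. By \eqref{V} and \eqref{KK2}, with probability tending to one,
\[
s_T\big(S(t)-S(c_i)\big)\ge\|d_i\|\,|t-c_i|/(4K)\qquad\text{for }D_T/\|d_i\|^2\le|t-c_i|\le h_T,
\]
simultaneously for all these windows. Then $\|d_i\|^2|\hat c_i-c_i|\le D_T$. As $K_T\to\infty$ was arbitrary, the uniform rate follows. The argument for one $i$ is the same with $\omega_T$.
\end{proof}

\subsection{Proofs of Section~\ref{sec_minimax}}
Write $\KL$ for relative entropy and $\TV$ for total variation distance. We use Pinsker's inequality $\TV\le\sqrt{\KL/2}$ and the Bretagnolle--Huber inequality $1-\TV\ge\frac12e^{-\KL}$ (Tsybakov, 2009, Lemmas 2.5 and 2.6). We also use Proposition~1 of Lehec (2013): if $B$ is a standard Wiener process for some filtration and $\psi$ is adapted with square integrable paths, then the law of $B+\int_0^\cdot\psi_s\,ds$ has relative entropy at most $\frac12\E\int\|\psi_s\|^2ds$ with respect to Wiener measure.

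We first construct processes that belong to the regime $(\tilde\mu,\tilde\Sigma)$ but look like a Wiener process with parameters $(\mu,\Sigma)$. For a process $U$, $t\ge0$ and $\delta>0$, let $Q(U)$ be the law of $U$ on $[0,t+\delta]$. Let $Q_0(U)$ be the law of the process that follows $U$ up to time $t$ and continues with independent Wiener increments with parameters $(\mu,\Sigma)$.

\begin{Proposition}\label{prop_imit}
There are processes $U$ and, if $d\neq0$, $U^*$ with stationary increments and parameters $(\tilde\mu,\tilde\Sigma)$, whose approximation errors on $[0,\infty)$ are at most $r/2$ and $r$ respectively, such that for all $t\ge0$ and $\delta>0$
\[
\KL\big(Q(U)\,\|\,Q_0(U)\big)\le\Gamma\kappa^2\delta,\qquad
\TV\big(Q(U^*),Q_0(U^*)\big)\le\frac{2\|d\|\delta}r+\sqrt{\frac{\Gamma\delta}{2r^2}}.
\]
\end{Proposition}

\begin{proof}
Let $A=\tilde\Sigma^{1/2}-\Sigma^{1/2}$, so that $\tilde\Sigma-\Sigma=\tilde\Sigma^{1/2}A+A\Sigma^{1/2}$. If $v$ is a unit eigenvector of $A$ with eigenvalue $z$, then $v'(\tilde\Sigma-\Sigma)v=z\,v'(\tilde\Sigma^{1/2}+\Sigma^{1/2})v$. Hence $\|A\|\le\eps/\sqrt\lambda$. If $A=0$, omit all terms containing $X$ below.

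Otherwise put $\vartheta=2\pi\sqrt p\,\|A\|/r$ and $f(x)=\vartheta\tan(\vartheta x)$ for $|x|<\pi/(2\vartheta)$. Applying $f$ coordinatewise, let $X$ solve
\[
X_t=X_0+B_t-\int_0^tf(X_s)\,ds .
\]
For each coordinate the scale density $\cos^{-2}(\vartheta x)$ is not integrable at either endpoint. By Feller's test the solution never leaves the interval, and its invariant density is proportional to $\cos^2(\vartheta x)$. We start the coordinates from this density, independently of each other and of $B$. As $\sin^2(\vartheta x)$ and $\cos^2(\vartheta x)$ have the same integral over the interval, $\E\|f(X_s)\|^2=p\vartheta^2$. By symmetry, $\E f(X_s)=0$. Define
\begin{align}
U_t&=t\tilde\mu+\tilde\Sigma^{1/2}B_t-A(X_t-X_0)\label{U1}\\
&=t\mu+\Sigma^{1/2}B_t+\int_0^t\big(d+Af(X_s)\big)\,ds.\label{U2}
\end{align}
This process has stationary increments. By \eqref{U1} its approximation error is at most $\|A\|\sqrt p\,\pi/\vartheta=r/2$.

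Condition on $X_0$ and on $B$ up to time $t$. By \eqref{U2}, Lehec's inequality applies to the standardised increments of $U$ after $t$, with $\psi_s=\Sigma^{-1/2}(d+Af(X_s))$. The chain rule and convexity of relative entropy then give
\[
\KL\big(Q(U)\,\|\,Q_0(U)\big)\le\frac\delta{2\lambda}\big(\|d\|^2+p\vartheta^2\|A\|^2\big)
\le\frac\delta{2\lambda}\Big(\|d\|^2+\frac{4\pi^2p^2\eps^4}{\lambda^2r^2}\Big)\le\Gamma\kappa^2\delta .
\]

For $U^*$ we deliver the extra drift in jumps. Let $\tau=r/(2\|d\|)$, let $V$ be uniform on $[0,1)$ and independent of everything else, and put
\[
U_t^*=U_t+\big(\tau\lfloor t/\tau+V\rfloor-t\big)d .
\]
The added sawtooth has stationary increments and oscillation at most $\tau\|d\|=r/2$. It jumps in $(t,t+\delta]$ with probability at most $\delta/\tau$. If we delete these jumps, the increments after $t$ are those of \eqref{U2} with $d$ replaced by $0$. The calculation above, now also conditional on $V$, bounds the relative entropy of this modified law with respect to $Q_0(U^*)$ by $\Gamma\delta\eps^4/r^2\le\Gamma\delta/r^2$. Pinsker's inequality completes the proof.
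\end{proof}

The next bound is a version of the usual truncated second moment argument.

\begin{Proposition}\label{prop_mix}
Suppose that $\KL(P_k\|P_0)\le\log(eN)/40$ for $1\le k\le N$ and that the densities $\Lambda_k=dP_k/dP_0$ are independent under $P_0$. Then $\TV(P_0,N^{-1}\sum_kP_k)\le1/2$.
\end{Proposition}

\begin{proof}
If $\log N\le19$, Pinsker's inequality gives $\TV(P_0,P_k)\le1/2$ for each $k$. So let $\log N>19$. Since $z\log z\ge-1$, we have $\E_k(\log\Lambda_k)_+\le\KL(P_k\|P_0)+1$. Markov's inequality yields
\[
\E_0\big[\Lambda_k1\{\Lambda_k>\sqrt N\}\big]=P_k(\Lambda_k>\sqrt N)\le\frac{2(1+\log(eN)/40)}{\log N}\le\frac16 .
\]
Under $P_0$, the average of the variables $\Lambda_k1\{\Lambda_k\le\sqrt N\}$ has variance at most $N^{-1/2}$. Hence $\frac12\E_0|N^{-1}\sum_k\Lambda_k-1|\le\frac12N^{-1/4}+\frac16<\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_low}]
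We define laws $P_0,\dots,P_N$ in $\mathcal P_r$. Segments of the regime $(\mu,\Sigma)$ carry exact Wiener processes. Segments of the regime $(\tilde\mu,\tilde\Sigma)$ carry independent copies of $U$, or of $U^*$ in the third case below.

For (a) put $\delta=\Delta$ and $N=\lfloor T/\Delta\rfloor-2$. Under $P_0$ the regime is $(\mu,\Sigma)$ throughout. Under $P_k$ it is $(\tilde\mu,\tilde\Sigma)$ on $[k\Delta,(k+1)\Delta]$ and $(\mu,\Sigma)$ elsewhere. Let $F=\{\hat q=0\}$.

For (b) put $N=\lceil q/2\rceil$ and $t_i=iT/(q+1)$. Under $P_0$ the change points are $t_1,\dots,t_q$ and the first regime is $(\tilde\mu,\tilde\Sigma)$. Under $P_k$ the point $t_{2k-1}$ is moved to $t_{2k-1}+\delta$. Let $F=\{\max_i|\hat c_i-t_i|<\delta/2\}$.

In both parts the estimator fails on $F^c$ under $P_0$ and on $F$ under every $P_k$, $k\ge1$. It therefore suffices to show that
\begin{equation}\label{goal}
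P_0(F^c)+\max_{k\ge1}P_k(F)\ge2\alpha .
\end{equation}
The law $P_k$ differs from $P_0$ only in the increments on $[k\Delta,(k+1)\Delta]$ in (a), and on $[t_{2k-2},t_{2k-1}+\delta]$ in (b). Under both laws these increments are independent of all others, and their distributions are $Q$ and $Q_0$ of Proposition~\ref{prop_imit}, with $t=0$ in (a) and $t=t_1$ in (b). The intervals do not overlap, so for the laws built from $U$ the densities $dP_k/dP_0$ are independent under $P_0$.

Since $T/\Delta\le4N$ in (a) and $q\le2N$ in (b), the choice of $\gamma$ gives
\[
\Gamma\kappa^2\delta\le\tfrac1{40}\max\{\log(eN),\ \log(1/\alpha),\ \|d\|r\}.
\]
We distinguish which term is largest.
\begin{itemize}
\item If it is $\log(eN)$, Propositions~\ref{prop_imit} and~\ref{prop_mix} show that the left side of \eqref{goal} is at least $1/2$.
\item If it is $\log(1/\alpha)$, the Bretagnolle--Huber inequality for $P_1$ and $P_0$ shows that it is at least $\frac12\alpha^{1/40}\ge2\alpha$.
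\item If it is $\|d\|r$, then $\|d\|r\ge1$ and $\delta\le r/(40\Gamma\|d\|)\le r^2/(40\Gamma)$. Using $U^*$ we get $\TV(P_0,P_1)\le1/(20\Gamma)+80^{-1/2}<1/2$, so the left side is at least $1/2$.
\end{itemize}
This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_ad}]
(a) Detectability for $(\bar r,\alpha/J)$ implies detectability for every $(r_l,\alpha/J)$, because $\kappa_i(r)$ is non-increasing in $r$. Fix $j$ and work on $\{\rho\le r_j\}$. For each $l\le j$, the conclusions of Theorems~\ref{thm_cons} and~\ref{thm_loc}(b) hold for run $l$ outside an event of probability $2\alpha/J$.

Suppose that they hold for all $l\le j$. Then these runs accept $q$ windows each, and the value $a$ for the $i$-th window of run $l$ satisfies $\kappa_i(r_l)/(2K)\le a\le\kappa_i(r_l)$. The upper bound and $\|d_i\|\le\kappa_i(r_l)$ show that $c_i\in F_{i,l}$ for all $l\le j$. So both $c_i$ and $\check c_i$ lie in $F_{i,j}$. By the lower bound and \eqref{kr}, the length of this interval is at most $C_3(\log(Jq/\alpha)+\|d_i\|r_j)/\kappa_i(r_j)^2$.

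(b) Here $\delta_j=\gamma\,4^{-j}\bar r^2\eps^{-4}\log J$, a formula we use for all $j\ge0$. Let $n=\lceil\sqrt J\rceil$ and $N=\lfloor J/n\rfloor$, so that $eN\ge\sqrt J$ for large $J$. Let $P_0$ be the law with $E=0$ and a single change at $T/2$ from $(\mu,\tilde\Sigma)$ to $(\mu,\Sigma)$.

For $1\le k\le N$ and $j=(k-1)n$, obtain $P_k$ from $P_0$ by replacing the increments on $[T/2+\delta_{j+n},T/2+\delta_j]$ with those of an independent copy of $U$, constructed with $r=r_j$. These intervals do not overlap, and
\[
\KL(P_k\|P_0)\le\Gamma\kappa(r_j)^2\delta_j=\log(J)/160\le\log(eN)/40.
\]
Proposition~\ref{prop_mix} gives $\TV(P_0,N^{-1}\sum_kP_k)\le1/2$.

We now read $P_k$ as a process with a single change at $T/2+\delta_j$. On $[T/2,T/2+\delta_{j+n}]$ it has the parameters $(\mu,\tilde\Sigma)$ and the error process $-A(B_t-B_{T/2})$. By Doob's inequality, the norm of this error reaches $r_j/4$ with probability at most
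\[
16p\|A\|^2\delta_{j+n}/r_j^2\le16p\gamma\,4^{-n}\log(J)/(\lambda\eps^2),
\]
which is at most $1/10$ for $J\ge J_0(p,\lambda,\eps)$. If it does, hold the error constant for the rest of this interval. The resulting law $P_k'$ satisfies $\TV(P_k,P'_k)\le1/10$ and has $\rho\le r_j/2+r_j/2=r_j$.

For $F=\{|\hat c-T/2|<\delta_{J-1}/2\}$ we obtain $P_0(F^c)+\max_kP_k'(F)\ge2/5$. If $P_0(F^c)\ge1/5$, the claim holds for $P_0$ and $j=J-1$. Otherwise $P_k'(F)\ge1/5$ for some $k$. On $F$ we have $|\hat c-T/2-\delta_j|\ge\delta_j/2$ for $j=(k-1)n$, so the claim holds for $P_k'$.
\end{proof}

\end{document}
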